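# Improving on the Natural Exposure with a Coarse Negative Control Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods evaluate a given modified treatment policy by solving a treatment bridge equation. If the unmeasured confounder has $K$ classes, this generically requires a negative control treatment with at least $K$ levels. We ask how many levels are needed when the policy may be chosen, and the aim is to find one that is certain to lower risk. For a scalar exposure, any number greater than $K/2$ suffices, and this is sharp. More generally, let the exposure have dimension $d$, let the negative control treatment and outcome have $m$ and $r$ levels, and let the policy distinguish $j$ groups of the $m$ levels. Improvement can be certified for generic laws if and only if $K\le r$ and $K<m+dj$. For scalar exposures the improving policy can be deterministic and monotone. In ordered latent models it can also raise every subject's exposure. We give a root-$n$ estimator of an associated weighted effect and show that, for a continuous confounder in a log-linear model, its bias is geometrically small in $m$.

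**Keywords:** Bridge functions; Completeness; Modified treatment policies; Policy improvement; Total positivity; Unmeasured confounding

## 1 Introduction

Studies of immune correlates ask whether changing a vaccine-induced antibody titer would change the risk of disease. Modified treatment policies (MTPs) express such changes as functions of the titer a subject would naturally attain (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). Immune capacity affects both titer and risk and is not measured. Olivas-Martinez et al. (2025) therefore identify MTP means with two negative controls, following the proximal approach of Miao et al. (2018) and Cui et al. (2024).

Their analysis meets two obstacles. A shift may leave the support of the exposure, and they repair this by restricting the population or changing the policy. The treatment bridge equation may also have no solution, and they exclude this by assumption. The second obstacle is typical when the negative control treatment is coarse, as with an assay reported only as reactive or non-reactive. We ask whether the repairs for the first obstacle also work for the second. Can the policy be chosen so that its bridge exists, and so that it is beneficial?

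Existing proximal methods for choosing a policy assume that the required bridges exist (Shen and Cui, 2023; Qi et al., 2024). So do Bai et al. (2026), who extend the MTP formulas to randomized policies and to policies that use the negative control treatment. Without completeness, Ghassami et al. (2023) bound the effects of fixed interventions. Other identification results compare exposures at which the confounder has the same conditional law (Nagasawa, 2018; Zheng et al., 2021). Our policies need no such pairs.

The idea that improvement can be easier than evaluation appears in Kasy (2016) and Kallus and Zhou (2018). Closest in spirit, Lin and Syrgkanis (2026) show that an instrument too poor to identify a structural response function can still indicate a beneficial local perturbation. Here there is no instrument, and the effect may vary freely with the confounder. We determine exactly how many proxy levels improvement requires. To our knowledge this is new.

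Section 2 gives an example. Section 3 states the threshold and describes the policies that attain it. Section 4 treats estimation and continuous confounders, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Motivating Example

Let $X\in[0,2]$ be a log titer, $U\in\{1,2,3\}$ immune capacity, and $Z\in\{0,1\}$ a binding antibody test. Suppose that $(X,Z,U)$ has density proportional to $u^x(u^2/4)^z$, and let $f_z(x)\in\mathbb R^3$ list its values over $u$. Since $(u-1)(u-2)(u-3)=0$,

$$\tfrac14 f_0(x)+f_1(x)=\tfrac{11}{24}f_0(x+1)+\tfrac16 f_1(x+1).$$

Up to scale, this is the only linear relation among the four vectors. Thus no reweighting by $Z$ of the subjects at titer $x+1$ reproduces the immune capacities of all the subjects at titer $x$. The unit shift has no treatment bridge.

Now, among subjects with $X\le1$, shift everyone with $Z=1$ and a random quarter of those with $Z=0$. The display supplies a bridge for this policy, whatever the dependence of risk on $X$ and $U$. A negative control outcome that is complete for $U$ reveals the coefficients.

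## 3 Target of Inference and Identification

We observe $n$ independent copies of $O=(X,Z,W,Y)$. The exposure $X$ lies in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. The outcome $Y$ is binary and adverse, with counterfactuals $Y(x)$. The variables $Z$ and $W$ are the negative control treatment and outcome. Baseline covariates are suppressed, and the identification results apply within their levels.

Let $T$ be a fixed function of $Z$ taking $j$ values. A *policy* $Q$ assigns an exposure $X^Q\in\mathcal X$ as a function of $(X,T)$ and independent randomization. Its mean is $\psi(Q)=\mathbb E\{Y(X^Q)\}$. The policies of Olivas-Martinez et al. (2025) have $d=j=1$. Full tailoring corresponds to $T=Z$.

### 3.1 Proximal Identifying Assumptions

**Assumption 1** (Consistency). $Y=Y(X)$.

**Assumption 2** (Latent randomization and negative controls). $(\{Y(x)\}_{x\in\mathcal X},W)\perp(X,Z)\mid U$.

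**Assumption 3** (Finite levels, positivity and smoothness). $U$ has $K$ levels, $W$ has $r$ levels, and $Z\in\{0,\dots,m-1\}$. The arrays

$$f_z(x)_u=p_{X,Z,U}(x,z,u),\qquad P_{wu}=\Pr(W=w\mid U=u),$$

$$H(x)_{wu}=\Pr\{Y(x)=1,W=w\mid U=u\}$$

are $C^\infty$ in $x$ and satisfy $f_z>0$ and $0<H<P$ entrywise.

We assume exchangeability at all exposure levels because the policy is not fixed in advance. Direct effects of $Z$ on $X$ and of $W$ on $Y$ are allowed.

Let $\mathcal M$ be the set of all such *laws* $(f,P,H)$, with the $C^2$ topology. Write

$$e(x)=H(x)^\top\mathbf 1,\qquad M_z(x)=Pf_z(x),\qquad \mu_z(x)=e(x)^\top f_z(x).$$

Thus $e(x)$ lists the latent risks, while $M_z(x)$ and $\mu_z(x)$ are observed densities. A bar denotes summation over a level of $T$, as in $\bar f_t=\sum_{z:T(z)=t}f_z$. Let $\mathcal F(x)$ be the span of $f_0(x),\dots,f_{m-1}(x)$.

Two laws are *equivalent* if they give the same distribution of $O$. The mean $\psi(Q)$ is *identified* at a law if all equivalent laws agree on it. The policy is a *certified improvement* if $\psi(Q)<\mathbb E(Y)$ under all equivalent laws. An integrable $g$ is an *observed treatment bridge* for $Q$ if

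$$\mathbb E\{h(X^Q,W)\}=\mathbb E\{g(X,Z)h(X,W)\}\quad\text{for all bounded }h. \tag{1}$$

**Theorem 1.** Under Assumptions 1–3:

i) If the vectors $M_z(x)$, over all $x$ and $z$, span a space of dimension $K$, and $Q$ has an observed treatment bridge $g$, then $\psi(Q)$ is identified and equals $\mathbb E\{Yg(X,Z)\}$.

ii) If $d=1$, $m<K$, and $q:\mathcal X\to\mathcal X$ is continuous, strictly increasing and not the identity, then $\mathbb E[Y\{q(X)\}]$ is unidentified on an open dense subset of $\mathcal M$.

Part (i) is the finite-level form of the weighting formula in Olivas-Martinez et al. (2025) and Bai et al. (2026). Part (ii) shows that evaluating a prespecified MTP generically requires $m\ge K$.

### 3.2 The Threshold for Improvement

The following is our main result.

**Theorem 2.** Under Assumptions 1–3:

i) Suppose $K\le r$ and $K<m+dj$. At every law in an open dense subset of $\mathcal M$, some policy has a bounded observed treatment bridge and an identified mean smaller than $\mathbb E(Y)$. If $d=1$, it can be taken to be $X^Q=q_T(X)$, with every $q_t$ a strictly increasing bi-Lipschitz bijection of $\mathcal X$.

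ii) Suppose $K>r$ or $K\ge m+dj$. There is a nonempty open subset of $\mathcal M$ on which every latent risk is strictly decreasing in every coordinate of the exposure, yet no policy is a certified improvement. Indeed, every policy with $\Pr(X^Q\ne X)>0$ is strictly harmful under some equivalent law. This remains true for policies that also use $W$.

Given $r\ge K$, the theorem yields these requirements.

| Exposure | Policy uses | Generic improvement if and only if |
|---|---|---|
| scalar | $X$ | $m\ge K$ |
| scalar | $X,Z$ | $m>K/2$ |
| $d$ markers | $X,Z$ | $m>K/(d+1)$ |

For a scalar exposure, freedom to choose the policy therefore saves no levels until the policy uses $Z$. No saving is possible for $W$.

The threshold has a simple explanation. At each $x$, the data impose $m$ linear equations $e^\top f_z=\mu_z$ on the $K$ latent risks. To explain away every improvement, one can suppose that each group already has its best exposure, as in the selection model of Roy (1951). The first-order conditions add $dj$ equations, $e^\top\partial_i\bar f_t=\partial_i\bar\mu_t$. The system is overdetermined when $m+dj>K$. This count concerns only infinitesimal changes. The proof must also produce an exact bridge for a finite change and, in part (ii), exclude changes of every size.

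The open dense set has an observable description. Let $J(x)$ be the $(r+1)\times(m+dj)$ matrix with columns

$$\begin{pmatrix}M_z(x)\\ \mu_z(x)\end{pmatrix}\quad\text{and}\quad \partial_i\begin{pmatrix}\bar M_t(x)\\ \bar\mu_t(x)\end{pmatrix}.$$

**Theorem 3.** Suppose Assumptions 1–3 hold and $\operatorname{rank}J(x_0)=K+1$ for some $x_0$.

i) Some policy has a bounded observed treatment bridge and an identified mean smaller than $\mathbb E(Y)$.

ii) Suppose also that $d=1$ and that the first $r$ rows of $J(x_0)$ retain rank $K$ when any one derivative column is deleted. Then the policy can be deterministic and monotone, as in Theorem 2(i).

*Remark 1.* The bound on the number of classes can be replaced by the latent outcome bridge assumption of Olivas-Martinez et al. (2025). Let $U$ be arbitrary, let the observed densities be smooth, and suppose $\mathbb E\{Y(x)\mid U\}=\mathbb E\{h(x,W)\mid U\}$ with $h$ smooth. Theorem 3 then holds with $K$ replaced by $r$. Its proof applies with $(M,h)$ in place of $(f,e)$.

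### 3.3 Policies That Only Raise the Exposure

The policies of Theorem 3 may raise the exposure in some groups and lower it in others. In vaccine research, increases are of most interest. They are available under an ordering condition.

**Assumption 4** (Ordered index). We have $d=1$, $T=Z$, $m\ge2$, and $U$ is real valued. The law of $(X,Z,U)$ is

$$c(x,z)\exp\{uS(x,z)\}\,dx\,\nu(du),$$

where $c>0$ and $S$ are smooth, $\partial_xS>0$, and $S(x,z)<S(x,z+1)$.

For example, let $X$ and $Z$ be independent given $U$, with $X$ truncated normal and $Z$ following an adjacent-category logit model with a common slope. If both linear predictors increase with $U$, then $S=x+\kappa z$ after rescaling $U$.

Call an MTP $q$ *interlacing* on a compact interval $\mathcal S\subset\mathcal X$ if it is continuously differentiable there, with $q'>0$, and

$$S(x,0)<S(q(x),0)<S(x,1)<\dots<S(x,m-1)<S(q(x),m-1).$$

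When $S=x+\kappa z$, this means $0<q(x)-x<\kappa$.

**Theorem 4.** Suppose Assumptions 1–4 hold and $P$ has rank $K$.

i) If $K\le2m-1$ and $q$ is interlacing on $\mathcal S$, there is a continuous $\pi(x,z)\in(0,1]$ such that applying $q$ with probability $\pi(X,Z)$ when $X\in\mathcal S$ gives an identified mean. The bridge can be taken nonnegative.

ii) If $K\le2m-1$, there is a deterministic monotone policy with an identified mean and $q_z(x)>x$ for every $z$ and every interior $x$.

iii) If $K\ge2m$ and the sets $S(\mathcal X,z)$ are pairwise disjoint, every policy with $X^Q\ge X$ and an identified mean has $X^Q=X$ almost surely.

Part (i) restricts the population and part (ii) changes the policy. Both repairs for positivity therefore also repair the bridge equation, up to $2m-1$ classes.

## 4 Estimation

Suppose Assumptions 1, 2 and 4 hold, $r=2m-1$, and $q$ is interlacing on $\mathcal S$. Let $M(x)$ have columns $M_z(x)$, and let $\mu(x)$ be the row of the $\mu_z(x)$. Define

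$$D(x)=\det\begin{pmatrix}M(x)&M(q(x))\\ \mu(x)&\mu(q(x))\end{pmatrix},\qquad D_0(x)=\det\begin{pmatrix}M(x)&M(q(x))\\ 0&\mathbf 1^\top M(q(x))\end{pmatrix},$$

and put $\Theta=\int_{\mathcal S}D$, $\Theta_0=\int_{\mathcal S}D_0$ and $\theta=\Theta/\Theta_0$. Let $v(x,z)$ be the absolute value of the cofactor of $\mu_z(x)$ in $D(x)$, with $v=0$ outside $\mathcal S$. Appendix A.5 shows that, if $K=2m-1$ and $P$ is invertible, $\theta$ equals the positively weighted effect

$$\theta^*=\frac{\mathbb E\big(v(X,Z)[Y\{q(X)\}-Y]\big)}{\mathbb E\{v(X,Z)\}}. \tag{2}$$

Let $p(x)$ list the observed densities $p(x,z,w,y)$. Then $D(x)=\mathcal D\{p(x),p(q(x))\}$ for a homogeneous polynomial $\mathcal D$ of degree $2m$. Write $\mathcal D^{(1)}_{zwy}$ and $\mathcal D^{(2)}_{zwy}$ for its partial derivatives in its two arguments, and set

$$\begin{aligned}\phi(O;p)={}&I(X\in\mathcal S)\,\mathcal D^{(1)}_{ZWY}\{p(X),p(q(X))\}\\&+I\{X\in q(\mathcal S)\}\,(q^{-1})'(X)\,\mathcal D^{(2)}_{ZWY}\{p(q^{-1}(X)),p(X)\}-(2m-1)\Theta(p).\end{aligned}$$

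Define $\phi_0$ from $D_0$ in the same way. Let $\hat\theta$ be the ratio of the cross-fitted sample means of $\phi(O;\hat p)$ and $\phi_0(O;\hat p)$, with a fixed number of folds (Chernozhukov et al., 2018).

**Theorem 5.** Suppose $\Theta_0\ne0$, $p$ and $\hat p$ are uniformly bounded, and $\|\hat p-p\|_{L^2(dx)}=o_p(n^{-1/4})$ in each fold. Then

$$\sqrt n(\hat\theta-\theta)\to\mathcal N\big(0,\ \operatorname{Var}\{\phi(O;p)-\theta\phi_0(O;p)\}/\Theta_0^2\big)$$

in distribution.

Histograms meet the rate condition for Lipschitz densities. No matrix is inverted.

### 4.1 Continuous Confounders

A finite number of classes is usually an approximation. The next result drops Assumption 3 and assumes neither completeness nor a latent bridge.

**Theorem 6.** In the setting of this section, suppose that:

- $S=x+\kappa z$, and $0<q(x)-x\le\delta<\kappa$ on $\mathcal S$;
- $\nu$ is carried by a compact interval of length $\ell$ and has at least $2m-1$ support points;
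- the kernel $\Pr(W=w\mid U=u)$ is strictly totally positive, meaning that all its ordered minors are positive;
- all latent risks are at most $\bar e$.

Then $v>0$ on $\mathcal S$ and

$$|\theta-\theta^*|\le 2\bar e\,\{\exp(\delta\ell)-1\}\frac{\eta}{(1-\eta)^2},\qquad \eta=\tanh(\kappa\ell/4)^{2m-2}.$$

A binomial $W$ whose success probability strictly increases with $U$ satisfies the third condition. For $m=4$, $\kappa\ell=2$ and $\delta=\kappa/4$, the bound is below $0.013\,\bar e$. As $\ell\to0$, it is $O(\ell^{2m-1})$.

The proof gives a second explanation of the factor two. A bridge for a fixed population supplies the $m$ coefficients of a polynomial. Choosing the population supplies a denominator, and the resulting rational function interpolates at $2m-1$ points.

## 5 Discussion

A negative control treatment that is too coarse to evaluate a prespecified MTP can still identify the mean of a beneficial one. The price is that the data help to choose the question. The policy depends on the observed law, and its gain may be small.

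Theorem 2(ii) shows failure on an open set, and does not assert failure at every law beyond the threshold. Theorem 5 concerns the weights defined by the true law. We have not studied finite-sample performance or the regret from deploying an estimated policy. Time-varying exposures are a natural next case.

## Appendix A: Proofs

Let $\Lambda_Q$ be the vector measure with $\Lambda_Q(B)_u=\Pr(X^Q\in B,U=u)$. By Assumption 2, $\psi(Q)=\int e^\top d\Lambda_Q$, and $(X^Q,W)$ has law $P\Lambda_Q$. Hence (1) holds whenever

$$\Lambda_Q(dx)=\sum_zg(x,z)f_z(x)\,dx, \tag{3}$$

and the two are equivalent if $P$ has rank $K$. The observed distribution determines, and is determined by, the functions $Pf_z$ and $Hf_z$. Let $\Pi(x)$ be the orthogonal projector onto $\mathcal F(x)^\perp$. It is smooth wherever $\dim\mathcal F$ is locally constant.

### A.1 Proof of Theorem 1

We use a standard null-space argument (cf. Severini and Tripathi, 2006).

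**Lemma 1.** If $\psi(Q)$ is identified, then $\int a^\top d\Lambda_Q=0$ for every smooth $a$ with $a(x)\perp\mathcal F(x)$ for all $x$.

*Proof.* For small $\varepsilon$, replacing $H$ by $H+\varepsilon r^{-1}\mathbf 1a^\top$ gives an equivalent law. It changes $\psi(Q)$ by $\varepsilon\int a^\top d\Lambda_Q$. ∎

For (i), the span condition forces $P$ to have rank $K$ in every equivalent law. Equation (1) involves only the observed distribution. So (3) holds in every equivalent law, and $\psi(Q)=\sum_z\int g(x,z)\mu_z(x)\,dx$.

For (ii), fix $x_1$ with $q(x_1)\ne x_1$ and let $f_+=\sum_zf_z$. Since $m<K$, the vectors $f_+(x_1),f_0(q(x_1)),\dots,f_{m-1}(q(x_1))$ are independent on an open dense set of laws. At such a law take $a(x)=\chi(x)\Pi(x)f_+(x_1)$, where $\chi\ge0$ is a sufficiently narrow bump at $q(x_1)$. Then $\int a^\top d\Lambda_Q=\int a(q(x))^\top f_+(x)\,dx>0$, and Lemma 1 applies. ∎

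### A.2 Constructing Monotone Policies

For $d=1$, extend $f$ smoothly and put $B_t(x,s)=\int_0^1\bar f_t'(x-\sigma s_t)\,d\sigma$ for $s\in\mathbb R^j$. Thus $\bar f_t(x-s_t)=\bar f_t(x)-s_tB_t(x,s)$.

**Lemma 2.** Let $\dim\mathcal F$ be constant on $I=[x_-,x_+]\subset\mathcal X$. Let $N(x,s)\in\mathbb R^j$ be smooth for $x\in I$ and small $s$, with

$$\sum_tN_t(x,s)B_t(x,s)\in\mathcal F(x).$$

Suppose that no $v_t(x):=N_t(x,0)$ vanishes on $I$, and put $\rho(x)=(x-x_-)(x_+-x)$. For small $\delta>0$ there are increasing bi-Lipschitz bijections $q_t$ of $\mathcal X$, equal to the identity outside $I$, such that:

- $q_t(x)-x$ has the sign of $v_t$ in the interior of $I$;
- the policy $q_T(X)$ satisfies (3) with bounded $g$;
- $\psi(Q)-\mathbb E(Y)=\delta\int_I\rho\sum_tv_t\,e'^\top\bar f_t\,dx+O(\delta^2)$.

*Proof.* Put $\lambda=\delta\rho$. We seek inverses $R_t=q_t^{-1}$ of the form $R_t(x)=x-\lambda(x)y_t(x)$ with

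$$R_t'\,y_t=N_t(x,\lambda y). \tag{4}$$

This equation is singular at the endpoints, and we solve it by Perron's method for bounded solutions. Change variables by $dx/d\sigma=\lambda(x)$, which maps $\sigma\in\mathbb R$ onto the interior of $I$. With $y=v+\xi$, equation (4) becomes

$$\frac{d\xi_t}{d\sigma}=\frac{\xi_t}{v_t}+G_t(x,\xi),\qquad G_t=-\frac{\xi_t^2}{v_ty_t}-\lambda'y_t-\frac{N_t(x,\lambda y)-v_t}{y_t}-\lambda v_t'.$$

For $|\xi|\le\varepsilon$ small, $|G|\le C(\varepsilon^2+\delta)$, and $G$ is Lipschitz in $\xi$ with constant $C(\varepsilon+\delta)$.

For bounded continuous $\zeta$, the linear equation $d\xi_t/d\sigma=\xi_t/v_t+\zeta$ has a bounded solution. When $v_t>0$ it is

$$\xi_t(\sigma)=-\int_\sigma^\infty\exp\Big(-\int_\sigma^{\sigma'}v_t^{-1}\Big)\zeta(\sigma')\,d\sigma'.$$

When $v_t<0$ one integrates from $-\infty$ instead. In both cases $\|\xi_t\|_\infty\le\|v_t\|_\infty\|\zeta\|_\infty$, uniformly in $\delta$. Composing this operator with $G$ gives a contraction of the ball $\|\xi\|_\infty\le C'\delta$, for $C'$ large and $\delta$ small. Its fixed point solves (4) with $y=v+O(\delta)$.

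By (4), $R_t'=1+O(\delta)$. Also $R_t$ extends continuously to fix $x_\pm$. So it is an increasing bi-Lipschitz bijection of $I$, and $q_t(x)-x=\delta\rho v_t+O(\delta^2)$ has the stated sign. On $I$, the density of $\Lambda_Q$ is

$$\sum_tR_t'\,\bar f_t(R_t)=\sum_tR_t'\,\bar f_t(x)-\lambda\sum_tN_t(x,\lambda y)B_t(x,\lambda y)\in\mathcal F(x).$$

This density is bounded and $\dim\mathcal F$ is constant, so (3) holds with bounded $g$. Taylor expansion of $\sum_t\int\{e(q_t)-e\}^\top\bar f_t$ gives the last claim. ∎

### A.3 Proof of Theorem 3

Let $A(x)$ be the $K\times(m+dj)$ matrix with columns $f_z$ and $\partial_i\bar f_t$. The first $r$ rows of $J$ equal $PA$. Thus $\operatorname{rank}J(x_0)=K+1$ forces both $P$ and $A(x_0)$ to have rank $K$. The span condition of Theorem 1(i) follows, because derivatives of the $M_z$ lie in the span of their values.

The rank hypotheses persist near $x_0$. We may therefore move $x_0$ to an interior point near which $\dim\mathcal F$ is constant. There $\Pi_0(x)=\Pi(x_0)\Pi(x)$ has kernel $\mathcal F(x)$ and range $\mathcal F(x_0)^\perp$.

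Some vector $(c,v)\in\ker A(x_0)$, with $v=(v_t)$ and $v_t\in\mathbb R^d$, is not annihilated by the last row of $J(x_0)$. By the product rule, that row sends it to

$$\tau=\sum_t\{\nabla e(x_0)v_t\}^\top\bar f_t(x_0), \tag{5}$$

where $\nabla e$ is the $K\times d$ Jacobian. Changing sign, assume $\tau<0$.

(i) Let $\Phi(x,s)=\Pi_0(x)\sum_t\bar f_t(x-s_t)$. Then $\Phi(x,0)=0$, and $\partial_s\Phi(x_0,0)$ maps onto $\mathcal F(x_0)^\perp$ and annihilates $v$. Apply the implicit function theorem to $\Phi(x,\delta v+\xi)=0$, with $\xi$ in a complement of the kernel of this derivative. It gives a smooth $s(x,\delta)$ with

$$\Phi\{x,s(x,\delta)\}=0,\qquad s(x,0)=0,\qquad \partial_\delta s(x_0,0)=v.$$

Choose a small closed ball $\mathcal B$ about $x_0$ on which

$$\tau(x):=\sum_t\{\nabla e(x)\,\partial_\delta s_t(x,0)\}^\top\bar f_t(x)<0.$$

For small $\delta$, each $R_t(x)=x-s_t(x,\delta)$ maps $\mathcal B$ injectively into $\mathcal X$, with $\det\nabla R_t\ge1/2$.

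Move a subject with $T=t$ and $X=R_t(x)$, $x\in\mathcal B$, to $x$ with probability $1/\{2\det\nabla R_t(x)\}$. Leave all others unchanged. The moved subjects contribute density $\frac12\sum_t\bar f_t(R_t(x))$ to $\Lambda_Q$, which lies in $\mathcal F(x)$ because $\Phi=0$. The others contribute a combination of the $\bar f_t(x)$. So (3) holds with bounded $g$. Finally,

$$\psi(Q)-\mathbb E(Y)=\frac12\int_{\mathcal B}\sum_t\{e(x)-e(R_t(x))\}^\top\bar f_t(R_t(x))\,dx=\frac\delta2\int_{\mathcal B}\tau(x)\,dx+O(\delta^2),$$

which is negative for small $\delta>0$.

(ii) Each derivative column of $A(x_0)$ lies in the span of the other columns. So none of the linear functionals $v_t$ and $\tau$ vanishes identically on $\ker A(x_0)$. We can therefore choose $v$ with every $v_t\ne0$ and $\tau<0$.

Near $(x_0,0)$, the matrix with columns $\Pi_0(x)B_t(x,s)$ maps onto $\mathcal F(x_0)^\perp$. The orthogonal projection $N(x,s)$ of $v$ onto its kernel is therefore smooth, and $N(x_0,0)=v$. Apply Lemma 2 on a short interval about $x_0$. ∎

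### A.4 Proof of Theorem 2

**Part (i).** Fix an interior $x_0$. Consider the laws for which $\operatorname{rank}J(x_0)=K+1$ and every $K\times K$ minor of $A(x_0)$ is nonzero. This set is open. Since $m+dj-1\ge K$, its members satisfy the rank hypotheses of Theorem 3.

For density, first perturb $P$ to have rank $K$. Next add small affine functions to the $f_z$ and renormalize, so that all the minors are nonzero. There is then $(c,v)\in\ker A(x_0)$ with $\sum_t\bar f_t(x_0)v_t^\top\ne0$:

- If $m\le K$, the $f_z(x_0)$ are independent, and so are the $\bar f_t(x_0)$. Any nonzero kernel vector works.
- If $m>K$, the $f_z(x_0)$ span $\mathbb R^K$. We can take exactly one $v_t$ nonzero.

Thus (5) is a nonzero linear function of $\nabla e(x_0)$. An arbitrarily small affine perturbation of $H$ makes $\tau\ne0$, which gives $\operatorname{rank}J(x_0)=K+1$.

**Part (ii).** A policy that may use $W$ has mean

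$$\psi(Q)=\sum_{t,w}\iint\{H(x')\bar f_t(x)\}_w\,Q(dx'\mid x,t,w)\,dx. \tag{6}$$

Put $\chi(x)=\sum_i\exp(x_i)$.

*Case $K\ge m+dj$.* Fix any $P$. Choose linearly independent vectors $a_1,\dots,a_{m-1}$ and $a_{ti}$ in $\mathbf 1^\perp$, and put $a_0=0$. Consider the base law

$$f_z(x)\propto\mathbf 1+\varepsilon_1\Big(a_z+\sum_ix_ia_{T(z)i}\Big),\qquad H(x)=\{\tfrac12-\varepsilon_2\chi(x)\}P.$$

The columns of $A(x)$ are independent for every $x$. For small $\varepsilon_1>0$, every component of $H\bar f_t$ has a negative definite Hessian, whatever $\varepsilon_2>0$.

At this law and nearby laws, let $\Delta(x)$ be the minimum-norm $r\times K$ solution of

$$\Delta f_z=0,\qquad \Delta\,\partial_i\bar f_t=(\partial_iH)\bar f_t\qquad\text{for all }z,t,i.$$

It is smooth in $x$ and continuous in the law, and it is $O(\varepsilon_2)$ at the base law. For small $\varepsilon_2$, therefore, $(f,P,H+\Delta)$ is an equivalent member of $\mathcal M$ throughout a neighborhood. Define

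$$\Gamma_t(x',x)=\{H(x')+\Delta(x')\}\bar f_t(x)-H(x)\bar f_t(x).$$

By construction, $\Gamma_t$ and its derivatives in $x$ vanish at $x=x'$. At the base law $\bar f_t$ is affine, so each component of $\Gamma_t$ has a positive definite Hessian in $x$. By compactness this persists on a $C^2$ neighborhood, as does $\partial_ie<0$. Since $\mathcal X$ is convex, $\Gamma_t(x',x)>0$ whenever $x\ne x'$.

By (6), under the equivalent law $\psi(Q)-\mathbb E(Y)$ is the integral of $\Gamma$ against $Q$. It is positive unless $X^Q=X$ almost surely.

*Case $K>r$.* Choose $P$ of rank $r$ and $k\in\ker P$ with $k_1=1$. Such a $k$ can be chosen continuously for nearby $P$. As base law take constant $f$ and $H=P/2+\varepsilon\mathbf 1k^\top$, with $\varepsilon>0$ small. Then $Hk>0$.

Let $\mathbf e_1$ be the first coordinate vector. For smooth $b$ with $|b|\le b_0$, put

$$G(x)=I+[\exp\{b(x)\}-1]\,k\mathbf e_1^\top.$$

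Then $PG=P$, and hence $\mathbf 1^\top G=\mathbf 1^\top$. For a fixed small $b_0$, the triple $(G^{-1}f,P,HG)$ is thus an equivalent member of $\mathcal M$ at every law near the base law. Since $k\mathbf e_1^\top$ is idempotent,

$$G(x')G(x)^{-1}=I+[\exp\{b(x')-b(x)\}-1]\,k\mathbf e_1^\top.$$

By (6), the policy mean under this equivalent law is

$$\psi_b=\psi(Q)+\mathbb E\big(\omega\,[\exp\{b(X^Q)-b(X)\}-1]\big),\qquad \omega=\frac{\{H(X^Q)k\}_W\,\bar f_T(X)_1}{\{P\bar f_T(X)\}_W}.$$

On a small neighborhood, $\omega\ge\omega_0$ for a constant $\omega_0>0$. Average over the four functions $\pm b_0\sin(\zeta^\top x)$ and $\pm b_0\cos(\zeta^\top x)$. Using $\cosh y-1\ge y^2/2$, the average of $\psi_b$ is at least

$$\psi(Q)+\tfrac12\omega_0b_0^2\,\mathbb E[1-\cos\{\zeta^\top(X^Q-X)\}].$$

Now average over $\zeta\sim\mathcal N(0,R^2I)$ and let $R\to\infty$. This gives

$$\sup_b\psi_b\ge\psi(Q)+\tfrac12\omega_0b_0^2\Pr(X^Q\ne X).$$

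Shrink the neighborhood until each $H(x)_{wu}/P_{wu}$ oscillates by at most $\omega_0b_0^2/4$. Then $\psi(Q)\ge\mathbb E(Y)-\frac14\omega_0b_0^2\Pr(X^Q\ne X)$. So every nontrivial policy is strictly harmful under some equivalent law.

Finally, subtracting a small multiple of $\chi P$ from $H$ shows that the neighborhood contains a nonempty open set on which all $\partial_ie<0$. ∎

### A.5 Proof of Theorem 4 and Equation (2)

We use two classical facts (Karlin, 1968). First, a nonzero exponential sum has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes when the exponents are ordered. Second, $\det\{\exp(u_is_l)\}>0$ for increasing $(u_i)$ and $(s_l)$. The second fact gives the span condition of Theorem 1(i), and shows that $\dim\mathcal F=\min(m,K)$.

In (i) and (ii), append coordinates $c(x,z)\exp\{uS(x,z)\}$ at new values of $u$ until there are $2m-1$. Any linear relation among the extended vectors holds for the original ones.

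(i) The $2m$ vectors $f_z(x)$ and $f_z(q(x))$ are linearly dependent. A relation among them is an exponential sum in $u$ with $2m$ terms and $2m-1$ zeros. Its coefficients are therefore nonzero and alternate in sign. In particular, the relation is unique up to scale. By interlacing, it reads

$$\sum_zv_z(x)f_z(x)=\sum_zg_z(x)f_z(q(x)),\qquad v_z,g_z>0, \tag{7}$$

with continuous coefficients. Scale it so that $v_z\le1$ and take $\pi(x,z)=v_z(x)$. The moved subjects contribute density $\sum_zg_z(x)f_z(q(x))/q'(x)$ at $q(x)$. This gives (3) with a nonnegative bridge.

(ii) Fix $x$, and put $s_z=S(x,z)$ and $k(s)=\{\exp(us)\}_u$. By the bound on zeros, the vectors $k(s_z)$ and $k'(s_z)$ become independent when any one of the $k'(s_z)$ is removed. So there is a unique relation, up to scale,

$$\sum_z\{\alpha_zk(s_z)+\beta_zk'(s_z)\}=0,$$

and every $\beta_z\ne0$.

For adjacent levels $z$ and $z+1$, take a nonzero combination $\varphi$ of the coordinates of $k$ that vanishes at $s_z$ and $s_{z+1}$ and vanishes doubly at the other nodes. These $2m-2$ zeros are all it can have. Hence $\varphi'(s_z)$ and $\varphi'(s_{z+1})$ have opposite signs. The relation gives $\beta_z\varphi'(s_z)+\beta_{z+1}\varphi'(s_{z+1})=0$, so all $\beta_z$ have the same sign.

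Since $c\,\partial_xS>0$, the matrix with columns $\Pi(x)B_z(x,0)$, formed from the extended vectors, has rank $m-1$ and a positive kernel vector. This rank is maximal, so both properties persist for small $s$, uniformly in $x$. Let $N(x,s)$ be the kernel vector with entries summing to one, and apply Lemma 2 with $I=\mathcal X$.

(iii) Choose latent values $u_1<\dots<u_{2m}$, and fix a point in each gap between consecutive sets $S(\mathcal X,z)$. Together with the $S(x',z)$, these points form nodes $\zeta_1<\dots<\zeta_{2m-1}$. Define

$$\varphi_{x'}(s)=\det\big[\exp(u_is),\exp(u_i\zeta_1),\dots,\exp(u_i\zeta_{2m-1})\big]_{i\le2m}.$$

Expanding along the first column gives a smooth $a$ with $a(x')^\top f_z(x)=c(x,z)\varphi_{x'}\{S(x,z)\}$. This vanishes at $x=x'$. For $x<x'$, exactly $2z$ nodes lie below $S(x,z)$, so it is positive. If $X^Q\ge X$, Lemma 1 therefore forces $X^Q=X$ almost surely. ∎

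For (2), let $K=r=2m-1$ and let $P$ be invertible. The last-row cofactors of $D$ span the kernel of $(M(x),M(q(x)))$. They therefore equal $\epsilon(-v,g)$ for a suitable scaling of (7), where $\epsilon=\pm1$ is constant by continuity. Hence

$$\epsilon D=\sum_zv_z\{e(q(x))-e(x)\}^\top f_z(x),\qquad \epsilon D_0=\sum_zv_z\mathbf 1^\top f_z(x).$$

Integration proves (2).

### A.6 Proof of Theorem 5

Let $\dot\Theta_p$ be the derivative of $\Theta$ at $p$. Euler's identity gives $\dot\Theta_{\hat p}(\hat p)=2m\,\Theta(\hat p)$. Conditionally on the training sample,

$$\mathbb E\{\phi(O;\hat p)\}=\dot\Theta_{\hat p}(p)-(2m-1)\Theta(\hat p)=\Theta(\hat p)+\dot\Theta_{\hat p}(p-\hat p).$$

The second derivatives of $\mathcal D$ are bounded on bounded sets, and $q'$ is bounded away from zero. So the right side is $\Theta(p)+O(\|\hat p-p\|_2^2)$. For the same reasons, $\|\phi(\cdot;\hat p)-\phi(\cdot;p)\|_2=O(\|\hat p-p\|_2)$.

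By Chebyshev's inequality within each fold, the cross-fitted mean equals the sample mean of $\phi(O;p)$ plus $o_p(n^{-1/2})$. The same holds for $\phi_0$. The central limit theorem and the delta method finish the proof. ∎

### A.7 Proof of Theorem 6

We use the following case of Beckermann et al. (2022, Theorem 2.1). Let $F(y)=\int_0^\infty(y+\tau)^{-1}\,\sigma(d\tau)$ for a finite positive measure $\sigma$ with infinite support. Let $F_*$ be the rational function, with numerator degree at most $k-1$ and denominator degree at most $k$, that interpolates $F$ at positive points $y_1,\dots,y_{2k}$. On a compact interval $E\subset(0,\infty)$,

$$\Big|1-\frac{F_*}{F}\Big|\le\frac{4\eta_*}{(1-\eta_*)^2},\qquad \eta_*=\max_{y\in E}\prod_{i=1}^{2k}\Big|\frac{\sqrt y-\sqrt{y_i}}{\sqrt y+\sqrt{y_i}}\Big|. \tag{8}$$

Fix $x\in\mathcal S$ and a nonzero kernel vector $(-v,g)$ of $(M(x),M(q(x)))$. Put $y=\exp(\kappa u)$, $\gamma=\{q(x)-x\}/\kappa\in(0,1)$, and

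$$V(y)=\sum_zv_zc(x,z)y^z,\qquad C(y)=\sum_zg_zc(q(x),z)y^z,$$

$$\iota(u)=\exp(ux)\{y^\gamma C(y)-V(y)\}.$$

Then $\int\Pr(W=w\mid U=u)\,\iota(u)\,\nu(du)=0$ for every $w$.

We claim that $\iota$ has at least $2m-1$ distinct zeros in the latent interval. Otherwise its zeros divide the interval into at most $2m-1$ pieces of constant sign, at least one of which has positive $\nu$-mass. Over the pieces with positive mass, the vectors $\int_{\text{piece}}\Pr(W=\cdot\mid u)\,|\iota|\,d\nu$ are independent, since their maximal minors are integrals of positive minors. This contradicts the preceding identity.

As in A.5, the coefficients must alternate. So the kernel is one-dimensional, and we may take $v,g>0$ to be the absolute cofactors.

The ratio $C/V$ interpolates $y^{-\gamma}$ at points $y_0,\dots,y_{2m-2}$ in the range $E$ of $y$. Put

$$F(y)=\frac{y_0^{-\gamma}-y^{-\gamma}}{y-y_0}=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{\tau^{-\gamma}\,d\tau}{(y_0+\tau)(y+\tau)},\qquad F_*(y)=\frac{y_0^{-\gamma}-C(y)/V(y)}{y-y_0}.$$

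Then (8) applies with $k=m-1$. Each factor in $\eta_*$ is at most $\tanh(\kappa\ell/4)$, so $\eta_*\le\eta$. On $E$,

$$\Big|\frac{y^\gamma C}{V}-1\Big|=\big|(y/y_0)^\gamma-1\big|\,\Big|1-\frac{F_*}{F}\Big|\le\{\exp(\delta\ell)-1\}\frac{4\eta}{(1-\eta)^2}=:\beta.$$

With $\epsilon$ the constant cofactor sign, $\epsilon D_0(x)=\int\exp(ux)V\,d\nu$ is the integrand of the denominator of (2). The difference between $\epsilon D(x)$ and the integrand of its numerator is $\int e(q(x),u)\,\iota(u)\,\nu(du)$, where $e(x,u)$ is the latent risk. Since $\int\iota\,d\nu=0$ and $0\le e\le\bar e$, this difference has absolute value at most

$$\frac{\bar e}2\int|\iota|\,d\nu\le\frac{\bar e\beta}2\,\epsilon D_0(x).$$

Integrating over $\mathcal S$ gives $|\theta-\theta^*|\le\bar e\beta/2$. ∎
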